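\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\osc}{\operatorname{osc}}

\title{The speed of policy iteration\\ in combined stochastic and impulse control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{direct control} and \emph{penalized} schemes for Hamilton--Jacobi--Bellman quasi-variational inequalities call policy iteration at every timestep. We bound the number of iterations in terms of $\kappa=\Delta t/h^2$, where $h$ is the mesh size. Value iteration can need order $\kappa$ sweeps. We consider monotone differences on uniform grids with $h^2\le\Delta t=O(h)$, impulses with a fixed cost, and impulse rows scaled by a factor of order $\kappa$. We assume that the scheme converges uniformly to a continuous limit. For small $h$, and up to logarithms in $\kappa$ and the tolerance, policy iteration needs at most (i) $\kappa^{1/2}$ steps if the diffusion is uncontrolled and Lipschitz, possibly degenerate; (ii) $\kappa^{1/2}$ steps for direct control if the control multiplies such a diffusion by a scalar bounded away from zero; and (iii) $\kappa^{1-c}$ steps, with $c>0$, for any controlled diffusion whose discretization is uniformly elliptic. The dimension and the number of controls are arbitrary, and the drift may be controlled. We also give an example in which direct control needs order $\kappa^{1/2}$ iterations at every timestep, while the penalized scheme needs one at every timestep after the first.
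\end{abstract}

\noindent\textbf{AMS subject classifications.} 65M06, 65K15, 93E20

\section{Introduction}

Combined stochastic and impulse control leads to the following \emph{Hamilton--Jacobi--Bellman quasi-variational inequality} (HJBQVI).

\begin{problem}
Given $u(T,\cdot)$, find a viscosity solution of
\begin{equation}\label{eq:qvi}
\max\Bigl(\sup_{w\in W}\bigl\{u_t+\mathcal L^wu-\rho u+f^w\bigr\},\ \mathcal Mu-u\Bigr)=0,
\end{equation}
where $\mathcal L^w$ generates a diffusion and
$\mathcal Mu(t,x)=\sup_{z\in Z(t,x)}\{u(t,x+\Gamma(t,x,z))+K(t,x,z)\}$.
\end{problem}

Azimzadeh and Forsyth \cite{AF} compare two fully implicit discretizations of \eqref{eq:qvi}, the \emph{direct control} and \emph{penalized} schemes. They solve both by policy iteration, since value iteration slows down under grid refinement, and they recommend the penalized scheme. Their bound on the number of iterations is the number of policies, which is exponential in the number of nodes. Their evidence on speed is experimental. In their consumption problem, for instance, refinement raises the average count from $7.63$ to $14.2$ for direct control and lowers it from $4.09$ to $2.58$ for the penalized scheme. We ask whether policy iteration is provably faster than value iteration, and whether the two schemes provably differ in speed.

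The natural parameter is $\kappa=\Delta t/h^2$. One sweep of value iteration removes a fraction of order $1/\kappa$ of the error \cite[\S6.1]{FL}. General bounds for policy iteration \cite{Ye,HMZ} are at least linear in the effective horizon, which here is at least of order $\kappa$. For a single matrix and a fixed obstacle, the count is at most linear in the number of nodes \cite{BMZ,RW}. Growth like $h^{-1/2}$ is observed in \cite{RW} when $\Delta t$ is proportional to $h$. See also \cite{PH} on mesh dependence, \cite{RZ} for experiments with quasi-variational inequalities, and \cite{KSS,Miao} for undiscretized equations without impulses.

The closest results come from local graph algorithms. Cui, Wei and Yang \cite{CWY}, and then Zhou \cite{Zhou}, bound the number of active set expansions for PageRank by the square root of the condition number, up to logarithms. Their setting has one symmetric matrix, a fixed obstacle and nested active sets. All three features are lost in \eqref{eq:qvi}. The matrix changes with the control, the obstacle depends on the unknown, and a node can leave and re-enter the intervention region.

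We handle the obstacle by a quantitative form of the weakly chained diagonal dominance used in \cite{AF}. A fixed cost makes the obstacle almost constant in a suitable weighted norm. If the diffusion is uncontrolled, an estimate for one-sided inequalities then gives a square root bound despite the changing, nonsymmetric matrices. If the diffusion is fully controlled, we use no energy at all. Instead we touch the error by paraboloids. Sparse contact points are eroded quickly, and dense contact points force a large policy improvement.

Our findings are listed below. The first three assume \ref{A0}--\ref{A3} and small $h$, and omit logarithmic factors.
\begin{itemize}
\item For a uniformly elliptic discretization of any controlled diffusion, policy iteration takes $O(\kappa^{1-c})$ steps. This holds for direct control, and for the penalized scheme with penalty $1/\epsilon$ of order $\kappa$. To our knowledge, it is the first bound for this class that is logarithmic in the tolerance and improves on value iteration by a power of $\kappa$.
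\item For an uncontrolled Lipschitz diffusion, possibly degenerate, direct control takes $O(\kappa^{1/2})$ steps. The penalized scheme takes $O(1+\min\{\kappa,1/\epsilon\}^{1/2})$.
\item The bound $O(\kappa^{1/2})$ for direct control persists if the control multiplies such a diffusion by a scalar bounded away from zero. This includes nondegenerate volatility control in one dimension.
\item The exponent $1/2$ is sharp for direct control. In the example that shows this, the penalized scheme needs a single iteration at every timestep after the first.
\end{itemize}

Section~\ref{sec:pi} describes the schemes and states the main theorem. Section~\ref{sec:est} collects estimates for difference operators. Section~\ref{sec:fp} proves the theorem, and Section~\ref{sec:ex} gives examples.

\section{Policy iteration}\label{sec:pi}

\subsection{The schemes}

Let $\Omega\subset\mathbb R^d$ be a closed box with corners in $h\mathbb Z^d$. The nodes are the points of $\Omega\cap h\mathbb Z^d$. Fix a finite stencil $\mathcal Y\subset\mathbb Z^d\setminus\{0\}$. A node $x$ is \emph{interior} if $x\pm hy$ is a node for every $y\in\mathcal Y$, and is a \emph{boundary} node otherwise. Put
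\begin{align*}
\mathcal L_h(w)v(x)={}&\sum_{y\in\mathcal Y}a_y(x,w)\frac{v(x+hy)-2v(x)+v(x-hy)}{h^2}\\
&+\sum_{y\in\mathbb Z^d,\,|y|=1}\mu_y(x,w)\frac{v(x+hy)-v(x)}{h}.
\end{align*}
As an artificial boundary condition, the first sum is omitted at boundary nodes, and $\mu_y=0$ if $x+hy$ is not a node. The coefficients may depend on time and on $h$.

Controls are chosen separately at each node from finite sets. The matrix $B(z)$ performs multilinear interpolation at the points $x+\Gamma\in\Omega$, and $k(z)$ holds the values of $K$. Given the solution $u^{n+1}$ at time $t^{n+1}=t^n+\Delta t$, let
\begin{gather*}
A(w)=I+\Delta t\,(\rho I-\mathcal L_h(w)),\qquad b(w)=u^{n+1}+\Delta t\,f(w),\\
Hv=\max_w\{b(w)-A(w)v\},\qquad \BB v=\max_z\{B(z)v+k(z)\}.
\end{gather*}
Maxima and inequalities are componentwise, and $\BB v=-\infty$ where no impulse is allowed. The vector $u^n$ solves $r(v)=0$, where
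\[
r(v)=\begin{cases}\max(Hv,\ \delta(\BB v-v))&\text{(direct control)},\\
Hv+(\BB v-v)^+/\epsilon&\text{(penalized)}.\end{cases}
\]
In formulas that cover both schemes, direct control is assigned $\epsilon=0$.

A policy $P=(w,z,J)$ includes the set $J$ of intervening nodes. Let $\Psi$ be the diagonal indicator matrix of $J$. Then $r(v)=\max_P\{\mathbf b(P)-\mathbf A(P)v\}$, with
\begin{align*}
\mathbf A&=(I-\Psi)A+\delta\Psi(I-B),&\mathbf b&=(I-\Psi)b+\delta\Psi k&&\text{(direct control)},\\
\mathbf A&=A+\Psi(I-B)/\epsilon,&\mathbf b&=b+\Psi k/\epsilon&&\text{(penalized)}.
\end{align*}
We study the algorithm of \cite{AF}, with exact linear solves and arbitrary tie-breaking.
\begin{quote}
\textsc{Policy-Iteration}. Set $v^0=u^{n+1}$. For $\ell=0,1,\dots$:\\
1. Choose $P^\ell=(w^\ell,z^\ell,J^\ell)$ attaining the maximum in $r(v^\ell)$.\\
2. Solve $\mathbf A(P^\ell)v^{\ell+1}=\mathbf b(P^\ell)$.
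\end{quote}

\subsection{Iteration bounds}

The constants in the following assumptions are independent of $h$ and $n$.
\begin{enumerate}[label=(A\arabic*),start=0]
\item\label{A0} The coefficients $a_y,\mu_y,\rho$ are nonnegative and bounded, and $f$ is bounded.
\item\label{A1} $h^2\le\Delta t\le Ch$. For direct control, $\kappa/C\le\delta\le C\kappa$. For the penalized scheme, $1/\epsilon\le C\kappa$.
\item\label{A2} There are a continuous function $\varphi$ on $[0,T]\times\Omega$ and $C_0>0$ such that every impulse satisfies $\varphi(t,x+\Gamma)+K\le\varphi(t,x)-C_0$.
\item\label{A3} The scheme has solutions $u^n$ with $\max_n\|u^n-u(t^n,\cdot)\|_\infty\to0$ as $h\to0$, for some continuous function $u$ on $[0,T]\times\Omega$.
\end{enumerate}
The choice in \cite{AF}, namely $\Delta t$ proportional to $h$ and $\delta=1/\epsilon=100/\Delta t$, satisfies \ref{A1}. Assumption \ref{A2} is our meaning of a fixed cost, and it holds with $\varphi=0$ if $K\le-C_0$. Such strict supersolutions are standard in comparison proofs \cite{Ishii}. Assumption \ref{A3} separates the speed of the solver from the convergence of the scheme, which is studied in \cite{ABL}.

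We consider two kinds of diffusion.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $a_y(x,w)=\sigma(x,w)\bar a_y(x)$, where $0<\sigma_0\le\sigma\le1$ and the functions $\bar a_y\ge0$ are uniformly bounded and uniformly Lipschitz on $\Omega$.
\item\label{D2} $\mathcal Y$ contains the coordinate vectors $\iota_1,\dots,\iota_d$, with $a_{\iota_i}\ge a_{\min}>0$, and $a_y\le a_{\max}$ for all $y$.
\end{enumerate}
No continuity is required of $\sigma$ in \ref{D1} or of $a_y$ in \ref{D2}.

\begin{thm}\label{thm:main}
Suppose \ref{A0}--\ref{A3}, and that one of the following cases holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \ref{D1} holds with $\sigma_0=1$, for either scheme. Put $m_\star=(1+\min\{\kappa,1/\epsilon\})^{1/2}\log(2\kappa)$.
\item \ref{D1} holds, for direct control. Put $m_\star=\kappa^{1/2}\log^2(2\kappa)$.
\item \ref{D2} holds, for direct control or for the penalized scheme with $\epsilon\le C/\kappa$. Put $m_\star=\kappa^{1-c}$, for a suitable $c>0$ depending only on $d$, $\mathcal Y$ and $a_{\max}/a_{\min}$.
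\end{enumerate}
There are $h_0,C_1>0$ such that, for $h\le h_0$ and at every timestep, the iterates are well defined and, for every $\tol\in(0,1)$,
\[
\|v^\ell-u^n\|_\infty\le\tol\qquad\text{whenever}\qquad\ell\ge C_1\,m_\star\log(2\kappa/\tol).
\]
The constants do not depend on the number of controls.
\end{thm}

From now on we fix a timestep. The letter $C$ denotes constants independent of $h$, $n$ and $\ell$. Write
\[
v^\star=u^n,\quad\psi=\BB v^\star,\quad e^\ell=v^\star-v^\ell,\quad\xi^\ell=v^{\ell+1}-v^\ell,\quad r^\ell=r(v^\ell).
\]
Let $w^\star$ and $z^\star$ attain the maxima in $Hv^\star$ and $\BB v^\star$. The next lemma is proved in Appendix~\ref{app:warm}. It shows in particular that the singular matrices encountered in \cite{AF} do not arise here.

\begin{lem}\label{lem:warm}
Suppose \ref{A0}--\ref{A3}. There is a smooth function $\chi$ on $[0,T]\times\Omega$ such that, for small $h$:
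\begin{enumerate}[label=\textup{(\alph*)}]
\item the iterates are well defined, $v^1\le v^2\le\dots\le v^\star$, and $\|e^1\|_\infty\le C$;
\item if $\ell\ge1$, then $r^\ell\ge0$, and $v^\ell\le\BB v^\ell\le\psi$ on $J^\ell$;
\item if $\ell\ge1$, $\psi(x)\ge v^\ell(x)$ and $B(z^\star)_{xx'}>0$, then $\chi(t^n,x')\ge\chi(t^n,x)+1$.
\end{enumerate}
\end{lem}

\section{Estimates for difference operators}\label{sec:est}

A Z-matrix has nonpositive off-diagonal entries. A weakly diagonally dominant matrix is \emph{weakly chained} (WCDD) if its graph has a path from each row to a strictly dominant row. A WCDD Z-matrix with positive diagonal has a nonnegative inverse \cite[\S3]{AF}. We call such a matrix \emph{monotone}.

\subsection{Chains of disjoint sets}

For $\epsilon=0$, the next lemma says that a reversible Markov chain with lifetime $\Lambda$ rarely visits many more than $\Lambda^{1/2}$ disjoint sets in a prescribed order. Its block energy argument is related to that of \cite{CWY}. The point of this version is that it requires only inequalities.

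\begin{lem}\label{lem:chain}
Let $S$ be a symmetric Z-matrix indexed by a finite set $O$, with row sums at least $1$ and eigenvalues at most $\Lambda$. Let $X_1,X_2,\ldots\subset O$ be pairwise disjoint and let $\epsilon\ge0$. Suppose that $g^0,g^1,\ldots\ge0$ satisfy, for $j\ge1$,
\begin{equation}\label{eq:chain}
Sg^j\le0\ \text{ off }X_j,\qquad g^j+\epsilon Sg^j\le g^{j-1}\ \text{ on }X_j.
\end{equation}
Put $\Lambda_\epsilon=(\Lambda^{-1}+2\epsilon)^{-1}$ and $p=\lceil4\Lambda_\epsilon^{1/2}\rceil$. Then, for $i\ge0$,
\[
\|g^{1+ip}\|_\infty\le2^{-i}(\Lambda|O|)^{1/2}\|g^0\|_\infty.
\]
\end{lem}

\begin{proof}
Let $F^0$ be the constant $\|g^0\|_\infty$, and define $F^j$ by \eqref{eq:chain} with equalities. The matrix of this system is a strictly dominant Z-matrix, so $0\le g^j\le F^j$.

Put $\nu^j=SF^j$. If $\nu^{j-1}\ge0$, then $F^{j-1}$ is a supersolution of the $j$-th system, so $F^j\le F^{j-1}$. This gives $\nu^j\ge0$. Indeed, on $X_j$ we have $\nu^j=(F^{j-1}-F^j)/\epsilon$ if $\epsilon>0$, while for $\epsilon=0$ the sign pattern of $S$ gives $\nu^j\ge\nu^{j-1}$ there. Since $\nu^0\ge0$, the sequence $F^j$ is nonincreasing.

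Let $\mathcal E_j=\langle F^j,SF^j\rangle$, so that $\mathcal E_j\ge\|F^j\|_2^2$. With $D=F^{j-1}-F^j$,
\[
\mathcal E_{j-1}-\mathcal E_j=\langle D,SD\rangle+2\langle D,\nu^j\rangle
\ge\Lambda^{-1}\|\nu^{j-1}-\nu^j\|_2^2+2\epsilon\|\nu^j\|_2^2.
\]
For $j\ge2$ the supports of $\nu^{j-1}$ and $\nu^j$ are disjoint, so the right side is at least $\|\nu^j\|_2^2/\Lambda_\epsilon$. For $l\ge1$, disjointness also gives
\[
p\,\mathcal E_{l+p}\le\sum_{j=l+1}^{l+p}\langle F^j,\nu^j\rangle
\le\Bigl\langle F^l,\sum_{j=l+1}^{l+p}\nu^j\Bigr\rangle
\le\|F^l\|_2\Bigl(\sum_{j=l+1}^{l+p}\|\nu^j\|_2^2\Bigr)^{1/2}
\le\Lambda_\epsilon^{1/2}\mathcal E_l.
\]
Hence $\mathcal E_{1+ip}\le4^{-i}\mathcal E_0\le4^{-i}\Lambda|O|\,\|g^0\|_\infty^2$.
\end{proof}

\subsection{Uniformly elliptic operators}

On $\mathbb Z^d$, let
\[
\Delta_aF(x)=\sum_{y\in\mathcal Y}a_y(x)\bigl(F(x+y)-2F(x)+F(x-y)\bigr),
\]
with arbitrary nonnegative coefficients obeying the bounds in \ref{D2}. For a lattice cube $Q$ with $s^d$ points and an odd integer $i$, let $iQ$ be the concentric cube of side $is$. Call $F$ a \emph{supersolution on $5Q$} if $\Delta_aF\le0$ at each point of $5Q$ whose stencil lies in $5Q$.

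We use the discrete weak Harnack inequality of Kuo and Trudinger \cite{KT90,KT96}. The form for cubes follows from the form for balls by covering.

\begin{prop}[Weak Harnack inequality]\label{prop:wh}
There are $q\in(0,1]$, $s_0$ and $C$, depending only on $d$, $\mathcal Y$ and $a_{\max}/a_{\min}$, with the following property. If $Q$ has side at least $s_0$ and $F\ge0$ is a supersolution on $5Q$, then
\[
\frac1{|Q|}\sum_QF^q\le C\bigl(\min_{3Q}F\bigr)^q.
\]
\end{prop}

We take $s_0$ to be a power of two exceeding the length of every vector in $\mathcal Y$. The following consequence is a weak discrete analogue of Lin's second derivative estimate \cite{Lin}. It is proved in Appendix~\ref{app:lin}.

\begin{lem}\label{lem:lin}
There is $\gamma>0$, with the same dependence as $q$, such that the following holds. If the side $s\ge s_0$ of $Q$ is a power of two and $F\ge0$ is a supersolution on $5Q$, then
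\[
\frac1{|Q|}\sum_Q|\Delta_aF|^q\le Cs^{-\gamma}\bigl(\min_{3Q}F\bigr)^q.
\]
\end{lem}

\section{The problem at one timestep}\label{sec:fp}

\subsection{Freezing the obstacle}

Let $\Lambda$ be a constant multiple of $\kappa$ that bounds the diagonal of every $\mathbf A(P)$, the number $2\kappa|\mathcal Y|\sup a_y$, and whichever of $\delta$ and $1/\epsilon$ occurs in the scheme. For $\ell\ge1$ we have $\mathbf A(P^\ell)\xi^\ell=r^\ell$ and $\xi^\ell\ge0$. Hence
\begin{equation}\label{eq:basic}
\xi^\ell\ge r^\ell/\Lambda,\qquad A(w^\ell)\xi^\ell=r^\ell\ \text{ off }J^\ell.
\end{equation}

We next split the rows of $A(w)$. Under \ref{D1}, define at interior nodes
\[
\Delta^{\mathrm s}v(x)=\sum_{y\in\mathcal Y}\sum_\pm\min\{\bar a_y(x),\bar a_y(x\pm hy)\}\bigl(v(x\pm hy)-v(x)\bigr).
\]
At boundary nodes, put $\Delta^{\mathrm s}=0$ and $\sigma=1$ in all three cases. The weights in $\Delta^{\mathrm s}$ fall short of $\bar a_y(x)$ by at most $Ch$, and $\kappa h=\Delta t/h\le C$. Thus, for a sufficiently large constant $\beta$,
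\begin{equation}\label{eq:split}
A(w)=\sigma(w)\bigl(S-R(w)\bigr),\qquad S=(1+\beta)I-\kappa\Delta^{\mathrm s},
\end{equation}
where $R(w)\ge0$ has row sums at most $\beta$ and involves only stencil neighbours and the node itself. This holds in every row under \ref{D1}, and in boundary rows under \ref{D2}. We also take $\beta\ge(\Delta t/h)\sum_y\mu_y$.

Set $\sigma_0=1$ in case (iii), and put
\[
\omega=\frac1{4(1+\beta)},\qquad\tau=\frac{\sigma_0}{4\Lambda}.
\]
Given a node $x_0$, let $\NN_\varrho$ be the set of nodes within distance $\varrho\sqrt{\Delta t}$ of it.

\begin{prop}\label{prop:local}
In each case of Theorem~\ref{thm:main} there are a constant $\varrho$ and an integer $\bar m\le Cm_\star$ with the following property. If $\ell_0\ge1$, $E>0$ and
\begin{equation}\label{eq:frozen}
e^{\ell_0}\le E,\qquad\psi-\tau E\le\max(\BB v^{\ell_0},v^{\ell_0})\qquad\text{on }\NN_\varrho,
\end{equation}
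then $e^{\ell_0+\bar m}(x_0)\le(1-\omega/4)E$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Xi(x)=\tau^{\chi(t^n,x)}$ and $E_\ell=\max_xe^\ell(x)/\Xi(x)$. Fix $\ell\ge1$ with $E_\ell>0$ and a node $x_0$, and put $E=E_\ell\max_{\NN_\varrho}\Xi$. If $x\in\NN_\varrho$ and $\psi(x)>v^\ell(x)$, Lemma~\ref{lem:warm}(c) gives
\[
(\psi-\BB v^\ell)(x)\le[B(z^\star)e^\ell](x)\le\tau E_\ell\,\Xi(x)\le\tau E.
\]
So \eqref{eq:frozen} holds. Since $\sqrt{\Delta t}\log(1/\tau)\to0$, we have $\max_{\NN_\varrho}\Xi=(1+o(1))\Xi(x_0)$, uniformly in $x_0$. Proposition~\ref{prop:local} therefore yields $E_{\ell+\bar m}\le(1-\omega/8)E_\ell$ for small $h$. Consequently
\[
\|e^{1+j\bar m}\|_\infty\le\tau^{-\osc\chi}(1-\omega/8)^j\|e^1\|_\infty\le C\kappa^C(1-\omega/8)^j.\qedhere
\]
\end{proof}

The rest of this section proves Proposition~\ref{prop:local}. The argument uses no bounds on $b$ or $k$, so we scale to $E=1$. We relabel $\ell_0$ as $0$. By monotonicity, \eqref{eq:frozen} then holds for every $\ell\ge0$. We also measure lengths in units of $h$ and put $x_0=0$, so that $\NN_\varrho$ has radius $\varrho\sqrt\kappa$. We always take $\varrho$ so large that the stencils of nodes in $\NN_{\varrho/2}$ lie in $\NN_\varrho$.

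\subsection{Local inequalities}

Call a node $x\in\NN_{\varrho/2}$ \emph{high at step $\ell$} if $e^\ell(x)>1-\omega$. Although a node may change its decision many times, its value crosses the fixed level $\psi$ at most once. Such crossing sets are used for optimal stopping in \cite{WZ}.

\begin{lem}\label{lem:loc}
There is a constant $\ell_1$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A node that is high at step $\ell\ge\ell_1$ is interior, and $r^\ell\ge A(w^\star)e^\ell-\frac14$ there.
\item Let $m_0=1$ in case \textup{(i)}, and $m_0=\lceil C\log(2\kappa)\rceil$ with $C$ large in case \textup{(ii)}. There are pairwise disjoint sets $X_1,X_2,\dots$ such that, at nodes high at step $\ell=\ell_1+jm_0$ with $j\ge1$,
\[
Se^\ell\le\beta+\tfrac14\ \text{ off }X_j,\qquad
\epsilon\bigl(Se^\ell-\beta-\tfrac14\bigr)\le e^{\ell-m_0}-e^\ell\ \text{ on }X_j.
\]
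\end{enumerate}
\end{lem}

\begin{proof}
All inequalities are at a fixed node $x\in\NN_{\varrho/2}$. Put $\lambda=-Hv^\star\ge0$. Then
\begin{equation}\label{eq:two}
Hv^\ell\ge A(w^\star)e^\ell-\lambda,\qquad(\BB v^\ell-v^\ell)^+\ge(\psi-v^\ell)^+-\tau.
\end{equation}

\emph{Direct control.} If $\lambda>0$, then $v^\star=\psi$, so $r^\ell\ge\delta(e^\ell-\tau)$. While $e^\ell>1/2$, \eqref{eq:basic} gives $\xi^\ell\ge\delta/(4\Lambda)$. Hence $x$ is not high after a bounded number of steps. We may thus assume $\lambda=0$, and then $r^\ell\ge A(w^\star)e^\ell$.

Suppose that row $x$ satisfies \eqref{eq:split}, and put $\zeta^\ell=(Se^\ell-\beta)^+$. Then $\zeta^\ell\le C\kappa$ and $r^\ell\ge\sigma_0\zeta^\ell$. The sets $Y_\ell=\{v^\ell\le\psi<v^{\ell+1}\}$ are pairwise disjoint. We claim that
\begin{equation}\label{eq:rec}
\zeta^\ell\le\max\{\tfrac14,\ (1-\sigma_0)\zeta^{\ell-1}\}\qquad\text{if }\ell\ge1\text{ and }x\notin Y_\ell.
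\end{equation}
If $x\in J^{\ell-1}$, then $v^\ell=B(z^{\ell-1})v^\ell+k(z^{\ell-1})$ at $x$. This value lies between $\max(\BB v^{\ell-1},v^{\ell-1})\ge\psi-\tau$ and $\psi$. Since $x\notin Y_\ell$, we get $\xi^\ell\le\tau$, and so $\sigma_0\zeta^\ell\le r^\ell\le\Lambda\tau=\sigma_0/4$. If $x\notin J^{\ell-1}$, then \eqref{eq:basic} and \eqref{eq:split} give $S\xi^{\ell-1}\ge r^{\ell-1}\ge\sigma_0\zeta^{\ell-1}$. This proves \eqref{eq:rec}.

Let $X_j$ be the union of the $Y_\ell$ with $\ell_1+(j-1)m_0<\ell\le\ell_1+jm_0$. Iterating \eqref{eq:rec} gives the first inequality in (b). The second is trivial, since $\epsilon=0$.

\emph{Penalized scheme.} Here $\lambda=(\psi-v^\star)^+/\epsilon$, so \eqref{eq:two} gives
\begin{equation}\label{eq:pen}
r^\ell\ge A(w^\star)e^\ell+\bigl(\min\{(\psi-v^\ell)^+,e^\ell\}-\tau\bigr)/\epsilon.
\end{equation}
The inequality in (a) follows because $\tau/\epsilon\le1/4$.

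Suppose that row $x$ satisfies \eqref{eq:split} with $\sigma=1$. Put $\pi^\ell=b(w^{\ell-1})-A(w^{\ell-1})v^\ell$. The control $w^{\ell-1}$ maximizes $b(w)+R(w)v^{\ell-1}$, and $v^\ell\ge v^{\ell-1}$. Therefore
\[
Sv^\ell\ge b(w^\star)+R(w^\star)v^{\ell-1}-\pi^\ell,\qquad Sv^\star=b(w^\star)+R(w^\star)v^\star+\lambda,
\]
and so $Se^\ell\le\beta+\lambda+\pi^\ell$.

If $x\notin J^{\ell-1}$, then $\pi^\ell=0$ and $v^{\ell-1}\ge\BB v^{\ell-1}$. Hence $v^{\ell-1}\ge\psi-\tau$ and $\epsilon\lambda\le\tau$. If $x\in J^{\ell-1}$, then $v^{\ell-1}\le\psi$ and $\BB v^{\ell-1}\ge\psi-\tau$. The linear equation for $v^\ell$ gives $\epsilon\pi^\ell\le v^\ell-\psi+\tau$, and hence $\epsilon(\lambda+\pi^\ell)\le\tau+(v^\ell-\psi)^+$. In both cases
\begin{equation}\label{eq:soft}
Se^\ell\le\beta+\tfrac14+\mathbf 1_{Y_\ell}\,\xi^{\ell-1}/\epsilon,\qquad\text{where now }Y_\ell=\{v^{\ell-1}\le\psi<v^\ell\}.
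\end{equation}
This is (b), with $X_j=Y_{\ell_1+j}$.

\emph{Boundary nodes.} In a boundary row $\sigma=1$, so \eqref{eq:rec} holds with $\sigma_0$ replaced by $1$, and \eqref{eq:soft} applies. The node lies outside $Y_1$ or outside $Y_2$. Hence $(1+\beta)e^2\le\beta+\frac14$, and it is not high from step $2$ on.
\end{proof}

\subsection{Diffusions controlled through a scalar}

\begin{proof}[Proof of Proposition~\ref{prop:local} in cases \textup{(i)} and \textup{(ii)}]
Let $O$ be the set of interior nodes in $\NN_{\varrho/2}$. The principal submatrix $S_O$ is a symmetric Z-matrix with row sums at least $1$ and eigenvalues at most $C\kappa$. Put
\[
V(x)=1-\omega+\frac{4|x|^2}{\varrho^2\kappa}.
\]
Opposite weights in $\Delta^{\mathrm s}$ differ by at most $Ch$, and $h|x|\le\operatorname{diam}\Omega$. Hence $\Delta^{\mathrm s}|x|^2\le C$. For large $\varrho$ we obtain $SV\ge\beta+\frac34-C/\varrho^2\ge\beta+\frac14$ on $O$.

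For $\ell=\ell_1+jm_0$, define $g^j=(e^\ell-V)^+$ on $O$. At neighbours of $O$ outside $O$ we have $e^\ell\le V$, either by Lemma~\ref{lem:loc}(a) or because $V\ge1$. Where $g^j>0$, the node is therefore high and $S_Og^j\le S(e^\ell-V)$. Where $g^j=0$, we have $S_Og^j\le0$. Lemma~\ref{lem:loc}(b) now gives \eqref{eq:chain}.

Since $|O|\le C\kappa^{d/2}$, Lemma~\ref{lem:chain} yields $g^j\le\omega/2$ once
\[
j\ge C(1+\min\{\kappa,1/\epsilon\})^{1/2}\log(2\kappa).
\]
If $0\in O$, then $e^\ell(0)\le1-\omega/2$. If $0\notin O$, Lemma~\ref{lem:loc}(a) applies.
\end{proof}

\subsection{General controlled diffusions}

The sliding of paraboloids below is in the spirit of \cite{Savin}.

\begin{proof}[Proof of Proposition~\ref{prop:local} in case \textup{(iii)}]
Relabel step $\ell_1$ as step $0$, and extend $e^\ell$ by zero from $\NN_\varrho$ to $\mathbb Z^d$. Let $\Delta_\star$ be the operator $\Delta_a$ with coefficients $a_y(x,w^\star)$ at interior nodes, and with any coefficients obeying the same bounds elsewhere. Suppose that
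\begin{equation}\label{eq:slow}
e^m(0)>1-\omega/4.
\end{equation}
We show that $m\le C\kappa^{1-c}$.

\emph{Step 1: paraboloids.} Choose a constant $\alpha>0$ such that $\alpha\Delta_a|x|^2\le1/4$ for all admissible coefficients. Let $\mathcal P=\{p\in\mathbb Z^d:\alpha|p|^2\le\omega\kappa/4\}$, so that $|\mathcal P|\ge\kappa^{d/2}/C$. For $p\in\mathcal P$ and $0\le j\le m$, put
\[
\Phi_j(p)=\max_x\bigl\{e^j(x)-\alpha|x-p|^2/\kappa\bigr\},
\]
and let $x_j(p)$ be a maximizer. By \eqref{eq:slow}, $1-\omega/2<\Phi_j(p)\le1$. For $\ell\ge j$, define the gap
\[
G_j^\ell(x)=\Phi_j(p)+\alpha|x-p|^2/\kappa-e^\ell(x).
\]
It is nonnegative and nondecreasing in $\ell$.

If $G_j^\ell(x)<\omega/2$, then $e^\ell(x)>1-\omega+\alpha|x-p|^2/\kappa$. For large $\varrho$ this places $x$ in $\NN_{\varrho/2}$, so $x$ is high and hence interior. At such a node
\[
A(w^\star)e^\ell\ge e^\ell-\beta(1-e^\ell)-\kappa\Delta_\star e^\ell\ge\tfrac34-\kappa\Delta_\star e^\ell.
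\]
Let $\Pi=I+(\kappa/\Lambda)\Delta_\star$, which is a stochastic matrix. Lemma~\ref{lem:loc}(a) and \eqref{eq:basic} show that, wherever $G_j^\ell<\omega/2$,
\begin{gather}
A(w^\star)e^\ell\ge\tfrac12+\kappa\Delta_\star G_j^\ell,\qquad r^\ell\ge\tfrac14+\kappa\Delta_\star G_j^\ell,\label{eq:B1}\\
G_j^{\ell+1}\ge\Pi G_j^\ell+\frac1{4\Lambda}.\label{eq:B2}
\end{gather}
At $x=x_\ell(p)$ we have $G_\ell^\ell=0$ and $G_{\ell-1}^\ell=\Phi_{\ell-1}-\Phi_\ell<\omega/2$. Hence, for $1\le\ell\le m$,
\begin{equation}\label{eq:contact}
r^\ell(x)\ge\tfrac14,\qquad
\Phi_{\ell-1}(p)-\Phi_\ell(p)\ge\frac1{4\Lambda}+\Pi G_{\ell-1}^{\ell-1}(x).
\end{equation}
In particular $m<4\Lambda$. This settles the case of bounded $\kappa$, so we assume that $\kappa$ is large.

With $q$ and $\gamma$ from Section~\ref{sec:est}, put
\[
M=1+\frac{(4+2d/q)(d+2)}{\gamma},\qquad c=\frac1{M+d+2},\qquad L=\kappa^c.
\]
It suffices to rule out \eqref{eq:slow} for $m=\lceil\kappa/L\rceil$. Let $s$ be the least power of two with $s^\gamma\ge L^{d+2}$, and put
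\[
\eta=8/m,\qquad m_1=\lceil s^{3+d/q}\rceil,\qquad\theta=s^{1+d/q}m_1\eta.
\]
Then $s^2$, $m_1$ and $\kappa\theta$ are at most $CL^M$, and $\kappa\theta\ge1$. In particular $s\le\sqrt\kappa$, $m_1\le m/4$, and $\theta\to0$ as $\kappa\to\infty$.

\emph{Step 2: there are many contact points.} Call $(\ell,p)$ \emph{good} if $m_1\le\ell\le m$ and
\[
\Phi_{\ell-1}(p)-\Phi_\ell(p)\le\eta,\qquad\Phi_{\ell-m_1}(p)-\Phi_\ell(p)\le m_1\eta.
\]
The total decrease of $\Phi_j(p)$ is less than $1$, so each inequality fails for at most $m/8$ values of $\ell$. Thus each $p$ belongs to at least $m/2$ good pairs. Let $\mathcal C$ be the set of all $(\ell,x_\ell(p))$ with $(\ell,p)$ good.

If $(\ell,p)$ is good and $x=x_\ell(p)$, then \eqref{eq:contact} and \ref{D2} give $0\le G_{\ell-1}^{\ell-1}(x\pm\iota_i)\le C\eta$. Subtracting the two values,
\[
\bigl|4\alpha(x_i-p_i)/\kappa-e^{\ell-1}(x+\iota_i)+e^{\ell-1}(x-\iota_i)\bigr|\le C\eta,
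\]
where $x_i$ and $p_i$ denote coordinates. So $(\ell,x)$ determines each coordinate of $p$ to within $CL$. Therefore
\begin{equation}\label{eq:lower}
|\mathcal C|\ge\frac{m\,\kappa^{d/2}}{CL^d}\ge\frac{\kappa^{1+d/2}}{CL^{d+1}}.
\end{equation}

\emph{Step 3: interventions near a contact point soon stop.} Partition $\mathbb Z^d$ into cubes of side $s$. Call a cube $Q$ \emph{clear at step $\ell$} if every point of $5Q$ is an interior node of $\NN_{\varrho/2}$ outside $J^\ell$. We claim that there is $m_2\le CL^M$ such that, if $(\ell,\bar x)\in\mathcal C$ and $\bar x\in Q$, then $Q$ is clear at all steps from $\ell+m_2$ to $m$.

Let $\bar x=x_\ell(p)$ with $(\ell,p)$ good, put $j=\ell-m_1$, and define
\[
F=\frac1{m_1}\sum_{i=j+1}^{\ell}\min(G_j^i,\theta).
\]
By \eqref{eq:B2} and monotonicity in $i$, we have $\Pi\min(G_j^i,\theta)\le\min(G_j^{i+1},\theta)$ on all of $\mathbb Z^d$. Summing gives $\Delta_\star F\le C\theta/m_1$. Also $F\ge\min(G_j^{j+1},\theta)$ and $F(\bar x)\le m_1\eta$.

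Add to $F$ a concave quadratic with values in $[0,C\theta s^2/m_1]$ on $35Q$, so that the sum is a supersolution there. Proposition~\ref{prop:wh}, applied to the cube $7Q$, yields
\[
\max_{7Q}\min(G_j^{j+1},\theta)\le Cs^{d/q}\bigl(m_1\eta+\theta s^2/m_1\bigr)\le C\theta/s<\theta.
\]
Thus $G_j^j\le G_j^{j+1}<\theta$ on $7Q$. All points of $7Q$ are therefore high interior nodes at step $j$, and $r^j\le\Lambda\xi^j\le\Lambda\theta$ there.

We deduce that
\begin{equation}\label{eq:near}
\psi-v^j\le C\theta\qquad\text{on }5Q.
\end{equation}
For direct control, \eqref{eq:two} gives $\psi-v^j\le\tau+r^j/\delta\le C\theta$. For the penalized scheme, \eqref{eq:B1} gives $A(w^\star)e^j\ge-C\kappa\theta$. Since $\epsilon\kappa\le C$, \eqref{eq:pen} then gives $\min\{(\psi-v^j)^+,e^j\}\le C\theta$. As $e^j\ge3/4$ and $\theta$ is small, \eqref{eq:near} follows.

For $j\le i\le m$, \eqref{eq:contact} shows that on $5Q$
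\[
v^i-v^j=G_j^i-G_j^j\ge\Phi_j(p)-\Phi_i(p)-\theta\ge\frac{i-j}{4\Lambda}-\theta.
\]
With $m_2=\lceil C\kappa\theta\rceil$ and $C$ large, we get $v^i>\psi$ on $5Q$ for $\ell+m_2\le i\le m$. Lemma~\ref{lem:warm}(b) proves the claim.

\emph{Step 4: clear cubes contain few contact points.} Fix a point $x_Q\in Q$ and suppose that $Q$ is clear at step $\ell$. Let $\Delta_a$ have the coefficients of $w^\ell$. By \eqref{eq:basic} and $\xi^\ell\ge0$,
\[
\kappa\Delta_a\xi^\ell\le C\xi^\ell-r^\ell\qquad\text{on }5Q.
\]
Add to $\min(\xi^\ell,s^{-2})$ a suitable concave quadratic with values in $[0,C/\kappa]$ on $5Q$. The resulting function $F$ satisfies
\[
\Delta_aF\le-\frac{r^\ell}{\kappa}\,\mathbf 1_{\{\xi^\ell\le s^{-2}\}}\quad\text{on }5Q,\qquad\min_{3Q}F\le\xi^\ell(x_Q)+C/\kappa.
\]
Since $q\le1$, Lemma~\ref{lem:lin} gives
\[
\#\{x\in Q:r^\ell(x)\ge\tfrac14,\ \xi^\ell(x)\le s^{-2}\}\le C|Q|s^{-\gamma}\bigl(\kappa\xi^\ell(x_Q)+1\bigr).
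\]

At every node of $\NN_\varrho$ we have $\sum_\ell\xi^\ell\le1$. So the right side sums to at most $C|Q|s^{-\gamma}\kappa$ over the clear steps $\ell\le m$. For the same reason, each such node has $\xi^\ell>s^{-2}$ at most $s^2$ times. By Step 3, at most $m_2|Q|$ members of $\mathcal C$ lie in $Q$ at steps when it is not clear. Finally, the cubes meeting $\NN_{\varrho/2}$ contain at most $C\kappa^{d/2}$ points. Using the first inequality in \eqref{eq:contact}, we conclude that
\[
|\mathcal C|\le C\kappa^{d/2}\bigl(s^{-\gamma}\kappa+s^2+m_2\bigr)\le C\kappa^{1+d/2}L^{-d-2}.
\]
This contradicts \eqref{eq:lower} for large $\kappa$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Three problems from finance}

The three test problems of \cite{AF} satisfy \ref{A2}. For the exchange rate problem take $\varphi=0$. For optimal consumption let $\varphi$ be total wealth, which each transaction reduces by at least the fixed cost. For the withdrawal benefit let $\varphi$ be the balance of the guarantee account.

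In each problem the diffusion is uncontrolled and Lipschitz on the truncated domain. It is degenerate in the last two. Hence Theorem~\ref{thm:main}(i) applies to their discretizations of the form in Section~\ref{sec:pi}, subject to \ref{A1} and \ref{A3}. If $\Delta t$ is proportional to $h$, the bound per timestep is $O\bigl(h^{-1/2}\log(1/h)\log(1/(h\,\tol))\bigr)$.

\subsection{Direct control versus penalization}

Let $\Omega=[-2,2]$, $\mathcal Lu=u_{xx}$, $\rho=0$ and $f(x)=50-12x^2$. The only impulse returns the state to the origin at unit cost, so $\BB v=v(0)-1$. The terminal value at $t^N=T$ is $U(x)=((1-x^2)^+)^2$. Let $T$ and $1/h$ be integers and $\Delta t=h$, so that $\kappa=1/h$. We use the three-point stencil.

\begin{thm}\label{thm:ex}
In this example the following hold for small $h$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For direct control with any $\delta>0$, at every timestep,
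\[
\|v^\ell-u^n\|_\infty\ge h/64\qquad\text{for }1\le\ell\le\kappa^{1/2}/8.
\]
\item For the penalized scheme with $\epsilon=\Delta t/100$, the iterate $v^1$ is exact at every timestep after the first.
\end{enumerate}
\end{thm}

\begin{proof}
Let $J=\{|x|\ge1\}$, $g_h=46+2h^2$ and $\lambda=h(g_h-\mathcal L_hU-f)$. Direct computation gives $\lambda=0$ off $J$ and $4h\le\lambda\le45h$ on $J$. The vectors $u^n=U+g_h(T-t^n)$ satisfy $Hu^n=-\lambda$ and $\BB u^n-u^n=-U$. They therefore solve the direct control scheme.

(a) We have $Hv^0=hg_h-\lambda>0\ge\BB v^0-v^0$. Hence $J^0=\emptyset$ and $Ae^1=\lambda$. For $\ell\ge1$ the residual is nonnegative, so the origin never intervenes. All policy matrices are thus WCDD, and $e^\ell\ge0$ is nonincreasing for $\ell\ge1$.

Since $A(x^2+2h)\ge x^2$, comparison gives $e^1(0)\le90h^2$. For a lower bound, put $y=(|x|-1)/\sqrt h$, and let $\zeta=\exp(y)$ for $y\le0$ and $\zeta=2-\exp(-y)$ for $y\ge0$. Because $1\le2\kappa(\cosh\kappa^{-1/2}-1)\le2$, we have $A\zeta\le0$ off $J$ and $A\zeta\le3$ on $J$. So $e^1\ge h\zeta$.

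On $J'=\{|x|\ge1-\sqrt h/4\}$ we have $e^1\ge3h/4$ and $U\le h/4$. There,
\[
\BB v^1-v^1=e^1-e^1(0)-U>0=Hv^1,
\]
so $J'\subset J^1$. Suppose that $x\in J'$ and its neighbours lie in $J^\ell$. Then $v^{\ell+1}=v^{\ell+1}(0)-1$ at these nodes, and at $x$
\[
Hv^{\ell+1}=U+h(f-g_h)+e^{\ell+1}(0)\le h/4-7h+90h^2<0=\BB v^{\ell+1}-v^{\ell+1}.
\]
Hence $x\in J^{\ell+1}$. By induction, $J^\ell$ contains all nodes with $|x|\ge1-\sqrt h/4+(\ell-1)h$. If $\ell\le\kappa^{1/2}/8$, one of these has $1-|x|\ge\sqrt h/8$. At that node, $e^\ell\ge e^{\ell+1}=U+e^{\ell+1}(0)\ge h/64$.

(b) Let $\bar u^n$ solve the linear penalized equations with the fixed intervention set $J$, and let $\mathbf A$ be their matrix. Its inverse is stochastic. The difference $p^n=u^n-\bar u^n$ satisfies $\mathbf Ap^n=p^{n+1}+\lambda$, with $p^N=0$. Hence
\[
0\le p^n-p^{n+1}=\mathbf A^{-(N-n)}\lambda\le\bar p,\qquad\bar p=\max p^{N-1}.
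\]
The maximum $\bar p$ is attained on $J$, so $\bar p-p^{N-1}(0)\le45\epsilon h$. Comparison with $\bar p(x^2+2h)$ on $[-1,1]$ gives $p^{N-1}(0)\le2h\bar p$. Thus $\bar p\le h^2/2$.

For $n<N$, the vector $D=p^n-p^n(0)$ satisfies
\[
-h\mathcal L_hD+\mathbf 1_JD/\epsilon=\lambda-(p^n-p^{n+1}),\qquad D(0)=0.
\]
On the nodes other than $0$, the matrix of this system is WCDD. Comparison gives
\[
-\tfrac h4|x|(1-|x|)^+\le D\le45\epsilon h<h^2.
\]
Inserting the lower bound for the neighbouring values into a row in $J$ shows that $D>0$ there, because $4h-h^2/2-h/4>0$. Off $J$ we have $U\ge h^2$. So $\BB\bar u^n-\bar u^n=D-U$ is positive on $J$ and negative off $J$.

Therefore $\bar u^n$ solves the penalized scheme. If $n+1<N$, the first policy computed from $\bar u^{n+1}$ has intervention set $J$, and $v^1=\bar u^n$.
\end{proof}

With $\delta$ of order $\kappa$, the direct control scheme in this example satisfies \ref{A0}--\ref{A3}, \ref{D1} and \ref{D2}. So the exponent $1/2$ in Theorem~\ref{thm:main}(i) and (ii) is sharp for direct control, and $c$ cannot exceed $1/2$ in (iii) when $d=1$.

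\begin{rem}
In the same example, Jacobi value iteration updates the error at interior nodes by
\[
e(x)\mapsto\min\Bigl\{\frac{\lambda(x)+\kappa e(x-h)+\kappa e(x+h)}{1+2\kappa},\ U(x)+e(0)\Bigr\}.
\]
The initial error is the constant $hg_h$. After $\ell\le\kappa$ sweeps, the error is at least $(2\kappa/(1+2\kappa))^\ell hg_h\ge hg_h/2$ on $|x|\le2-\ell h$. Thus value iteration needs order $\kappa$ sweeps even to halve the error.
\end{rem}

\section{Concluding remarks}

In the three cases of Theorem~\ref{thm:main}, policy iteration improves on the worst-case sweep count of value iteration by a power of $\Delta t/h^2$. No controls have to be removed, and the algorithm is unchanged. The bounds count linear solves and do not include the cost of each solve.

Theorem~\ref{thm:ex} gives a rigorous instance of the advantage of penalization reported in \cite{AF}. At the first iteration, direct control compares a time increment with an intervention gap, and so it can discard a correct intervention region. It then overshoots by a distance of order $\sqrt{\Delta t}$ and recovers at most one node per side at each iteration. The penalized scheme uses only the sign of the gap.

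Several questions are not settled here. The exponent $c$ produced by our proof is small, and we do not know whether the square root bound holds under \ref{D2} alone. We have not treated degenerate diffusions that are controlled other than through a positive scalar. Infinite-horizon problems are also outside our results, since freezing the obstacle uses a small timestep.

\appendix

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Put $\eta_0=C_0/8$ and choose a smooth $\chi$ with $|\chi-4(u-\varphi)/C_0|\le1/2$. All functions below are evaluated at time $t^n$, and $o(1)$ is uniform as $h\to0$.

Call an impulse $z$ at a node $x$ \emph{plausible} if $[B(z)u+k(z)](x)\ge u(x)-3\eta_0$. If also $B(z)_{xx'}>0$, then $x'$ is within $\sqrt d\,h$ of $x+\Gamma$. Uniform continuity and \ref{A2} give
\[
(u-\varphi)(x')\ge(u-\varphi)(x)+C_0-3\eta_0-o(1).
\]
For small $h$ it follows that
\begin{equation}\label{eq:chi}
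\chi(x')\ge\chi(x)+1.
\end{equation}
So a policy using only plausible impulses has no cycle of interventions. Its matrix is WCDD, and hence monotone.

By \ref{A3}, $\|v^0-v^\star\|_\infty=o(1)$, and so $r^0\ge-o(1)\kappa$. On $J^0$ we therefore have $\BB v^0-v^0\ge-o(1)$. For direct control this uses $\delta\ge\kappa/C$, and for the penalized scheme it is automatic. The impulses of $P^0$ are thus plausible, and $v^1$ is well defined.

Let $\eta=\eta_0/(3+3\osc\chi)$, choose a smooth $\tilde u$ with $|\tilde u-u|\le\eta$, and put
\[
\underline v=\tilde u-2\eta-3\eta(\max\chi-\chi).
\]
Then $u-\eta_0\le\underline v\le u-\eta$. For every $w$,
\[
b(w)-A(w)\underline v=u^{n+1}-\underline v+O(\Delta t)\ge0.
\]
On $J^0$, \eqref{eq:chi} gives
\[
B(z^0)\underline v+k(z^0)-\underline v\ge-2\eta-o(1)+3\eta\ge0.
\]
Hence $\mathbf A(P^0)\underline v\le\mathbf b(P^0)$. Since $\mathbf A(P)v^\star\ge\mathbf b(P)$ for every $P$, monotonicity yields $u-\eta_0\le v^1\le v^\star\le u+\eta_0$.

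Now let $\ell\ge1$ and suppose that $v^1\le v^\ell\le v^\star$. The vector $v^\ell$ solves the equations of $P^{\ell-1}$, so $r^\ell\ge0$. Hence $\BB v^\ell\ge v^\ell$ on $J^\ell$, and the impulses of $P^\ell$ are plausible. Monotonicity gives $v^\ell\le v^{\ell+1}\le v^\star$. This proves (a) and (b) by induction. If $\psi(x)\ge v^\ell(x)$, then $z^\star$ is plausible at $x$, and \eqref{eq:chi} proves (c). \qed

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Subdivide $Q$ dyadically down to side $s_0$. For a cube $Q'$ of the subdivision, put
\[
m(Q')=\min_{5Q'}F,\qquad\mathcal A(Q')=\frac1{|Q'|}\sum_{Q'}\bigl(F-m(Q')\bigr)^q.
\]
Each child $Q''$ of $Q'$ satisfies $5Q''\subset3Q'$. Proposition~\ref{prop:wh}, applied to $F-m(Q')$, therefore gives
\[
m(Q'')\ge m(Q')+t_0,\qquad t_0=(\mathcal A(Q')/C)^{1/q}.
\]
On at least half of $Q'$, the number $t=F-m(Q')$ is at most $(2\mathcal A(Q'))^{1/q}$. By concavity, $(t-t_0)^q\le t^q-qt_0t^{q-1}$ for $t\ge t_0>0$. Hence the average of $\mathcal A(Q'')$ over the children is at most $2^{-\gamma}\mathcal A(Q')$, for some $\gamma>0$ depending only on $q$ and the constant in Proposition~\ref{prop:wh}. The same bound is trivial if $\mathcal A(Q')=0$.

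Let $Q_x$ be the cube of side $s_0$ containing $x$. Iterating, and using Proposition~\ref{prop:wh} once more,
\[
\frac1{|Q|}\sum_{x\in Q}\bigl(F(x)-m(Q_x)\bigr)^q\le(s/s_0)^{-\gamma}\mathcal A(Q)\le Cs^{-\gamma}\bigl(\min_{3Q}F\bigr)^q.
\]
The stencil of $x$ lies in $5Q_x$, so $0\le-\Delta_aF(x)\le C(F(x)-m(Q_x))$. The lemma follows. \qed

\end{document}
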